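# The Price of Distributional Robustness in Unconstrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies unconstrained online learning when the learner does not know how its rounds will be weighted. Regret must be small against every $u\in\mathbb R^d$ and under every weighting in a class $\mathcal P$, even if $k$ gradients are corrupted. The model covers distribution shift, overlapping subgroups and untrustworthy data sources.

For every class, we determine the optimal trade-off between regret at the origin and regret at a given radius, up to universal constants. The price per unit of $\|u\|$ is a martingale complexity of $\mathcal P$ plus $k$ times an eluder dimension. In particular, a class of 0/1 weights admits a parameter-free guarantee if and only if its eluder dimension is finite.

We also give an explicit betting algorithm with regret $\tilde O(\|u\|(\sqrt{\nu T}+\nu k))$, where $\nu$ is the parameter of a self-concordant barrier. For $N$ groups it attains the optimal rate $\sqrt{NT}+Nk$, compared with $\sqrt{T\log N}+k$ on a bounded domain.

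## 1 Introduction

We consider online convex optimization (OCO) on $\mathbb R^d$ with two kinds of unreliability: gradients may be corrupted, and the importance of each round is unknown. In round $t$ the learner sees a context $x_t$, plays $w_t$, and suffers a convex loss $\ell_t$ with subgradient $g_t$ at $w_t$. For a weight function $p\ge0$ and a comparator $u$, its regret is

$$R_T(p,u):=\sum_{t=1}^T p(x_t)\langle g_t,w_t-u\rangle\ \ge\ \sum_{t=1}^T p(x_t)\big(\ell_t(w_t)-\ell_t(u)\big).$$

For $p\equiv1$ and $\|g_t\|\le1$, parameter-free algorithms guarantee $\epsilon+\tilde O(\|u\|\sqrt T)$ for all $u$ (McMahan & Orabona, 2014; Orabona & Pál, 2016). They compete with distant comparators while never losing more than $\epsilon$ to the default action $0$.

Zhang & Cutkosky (2025) showed that $k$ corrupted gradients add only $\tilde O(k\|u\|)$ to this bound. They also proposed an online form of distributionally robust optimization, in which regret is measured under the worst reweighting of the rounds. They solved it for small total-variation and KL balls by charging the reweighting as corruption.

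That argument is vacuous once a constant fraction of the weight moves. This happens when one subgroup is evaluated on its own, when the mixture of domains shifts, or when a prolific data source must be discarded. We ask the general question: *against which reweightings can a parameter-free learner be robust, and at what price?*

On a bounded domain, $N$ weightings cost $O(\sqrt{T\log N})$ by sleeping-expert methods (Blum & Mansour, 2007; Blum & Lykouris, 2020; Acharya et al., 2023). These methods need bounded losses. On unbounded domains, Jacobsen & Cutkosky (2022) argue informally that the class of all time intervals is out of reach. Bharti et al. (2026) combine parameter-free methods with groups to obtain conformal coverage. To our knowledge, the optimal parameter-free regret was unknown even for finitely many overlapping groups.

Our analysis builds on the minimax method of Abernethy et al. (2009) and Foster et al. (2015). Our two complexity measures are variants of the maximal variation of a martingale (Mertens & Zamir, 1977) and of the eluder dimension (Russo & Van Roy, 2013; Li et al., 2022). Self-concordant barriers are an established tool in bandit learning (Abernethy et al., 2008; Lee et al., 2020). Grand-Clément et al. (2026) derive unweighted coin betting from a conic lifting of the decision set. Our cone instead encodes the weight class.

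**Contributions and Organization.**

- Section 4 gives a black-box method for tolerating corruption under any weight class.
- Section 5 contains the main result, Theorem 5.2, which determines the minimax price of every class up to universal constants. A trichotomy for 0/1 weights follows.
- Section 6 gives an explicit algorithm. It is optimal in the worst case for finitely many groups, for low-rank classes, and for a bounded number of bad data sources.

Sections 2 and 3 introduce the model and its difficulties. Most proofs are in the appendices.

## 2 Notation and Problem Setup

**Notation.** Norms are Euclidean, and $\Pi_r$ is projection onto the ball of radius $r$. We write $\mathbf 1$ for the constant weight and $\mathbb E_t$ for expectation given $\mathcal F_t$. Unless stated otherwise, $O(\cdot)$ hides universal constants and $\tilde O(\cdot)$ also hides logarithms. We use Khintchine's inequality: a sum $S$ of $m$ independent uniform signs has $\mathbb E|S|\ge\sqrt{m/2}$.

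**Problem Setup.** A *weight class* on a context set $\mathcal X$ is any $\mathcal P\subseteq[0,1]^{\mathcal X}$ containing $\mathbf 1$. Contexts and gradients are adversarial. The Lipschitz bound is known and scaled so that $\|g_t\|\le1$.

After playing $w_t$, the learner observes only $\tilde g_t$. As in Zhang & Cutkosky (2025), it knows $T$ and an integer $k\ge0$ such that

$$\sum_{t=1}^T\min(\|g_t-\tilde g_t\|,1)\le k.\tag{1}$$

Projecting $\tilde g_t$ onto the unit ball preserves (1), so we assume $\|\tilde g_t\|\le1$. Algorithms are deterministic. This loses nothing for expected regret, since a randomized algorithm can be replaced by its mean iterates.

Fix $\gamma\in(0,1)$. An algorithm has **price $\kappa$ at level $\gamma$** if, on every admissible sequence,

$$R_T(p,u)\le\kappa(\|u\|+\gamma)\qquad\text{for all }p\in\mathcal P,\ \|u\|\le1.\tag{2}$$

Let $\kappa_\gamma(T,k)$ be the infimum of achievable prices. Always playing $0$ has price $T$.

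Multiplying the iterates by $D$ turns (2) into the bound $\kappa\|u\|+\kappa\gamma D$ for $\|u\|\le D$. Thus constant $\gamma$ corresponds to a bounded domain. Parameter-free learning requires a price that grows only polylogarithmically in $1/\gamma$.

## 3 Challenges with Reweighting in an Unconstrained Domain

A parameter-free learner finances large iterates from past gains. With reweighting, each $p$ has its own wealth,

$$\epsilon-\sum_{s\le t}p(x_s)\langle g_s,w_s\rangle,$$

and all of these must stay nonnegative. Gains made where $p=0$ cannot finance a bet where $p=1$.

For example, let $\mathcal P$ consist of $\mathbf 1$ and the indicators of single contexts, and suppose no context repeats. On a bounded domain the indicators are harmless, since each selects one round. In our setting, $R_T(p,0)\le\epsilon$ forces $\|w_t\|\le\epsilon$ in every round. The unweighted regret can then be $T(\|u\|-\epsilon)$.

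With $N$ disjoint groups, each group must build its own wealth. This suggests a cost of $N\sqrt{T/N}=\sqrt{NT}$. Each group must also distrust its first $k$ gradients, because all the corruption might be located there. This suggests a further cost of $Nk$.

When groups overlap, they can no longer be served by separate learners. One learner per intersection may require $2^N$ learners, and infinite classes need a different idea altogether.

## 4 Robustification through Reserves

We first reduce corrupted feedback to clean feedback. The cost of the reduction counts how often a bet can exceed all earlier bets combined, as judged by some weighting.

**Definition 4.1.** A *$\gamma$-eluder sequence* of length $n$ consists of contexts $x_i$, stakes $a_i\in(0,1]$ and weights $p_i\in\mathcal P$ such that

$$a_i\,p_i(x_i)>n\gamma+\sum_{j<i}a_j\,p_i(x_j)\qquad(i=1,\dots,n).\tag{3}$$

Let $\mathfrak E_\gamma$ be the greatest length of such a sequence.

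We have $1\le\mathfrak E_\gamma<1/\gamma$. Every prefix of a $\gamma$-eluder sequence is again one.

Zhang & Cutkosky (2025) cancel corruption with a regularizer. We keep the idea of cancellation, but charge a penalty only on selected rounds. These rounds are stored in $k$ ledgers, filled greedily in the manner of the forest decomposition of Nagamochi & Ibaraki (1992).

> **Algorithm 1: Reserves**
>
> **Input:** a base learner $\mathcal A$, a level $\gamma$, and integers $k,n\ge1$. Start with empty ledgers $L_1,\dots,L_k$. In round $t$:
>
> 1. Send $x_t$ to $\mathcal A$, play its iterate $w_t$, and receive $\tilde g_t$.
> 2. Say that $L_i$ *covers* $t$ if $p(x_t)\|w_t\|\le n\gamma+\sum_{s\in L_i}p(x_s)\|w_s\|$ for all $p\in\mathcal P$.
> 3. If every ledger covers $t$, send $\tilde g_t/5$ to $\mathcal A$.
> 4. Otherwise, add $t$ to the first ledger that does not cover it, and send $(\tilde g_t+4w_t/\|w_t\|)/5$.

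**Lemma 4.2.** Suppose $\mathcal A$ plays in the unit ball and has price $\kappa_0$ at level $\gamma$ without corruption. If $n>\min(T,\mathfrak E_\gamma)$, then Algorithm 1 has price $5\kappa_0+4kn$ under (1).

*Proof.* A ledger with $n$ entries would be a $\gamma$-eluder sequence with stakes $\|w_t\|$ and length $n\le T$. This is impossible, so $L=\bigcup_iL_i$ has at most $k(n-1)$ elements.

Fix $p$ and put $H=\sum_{t\in L}p(x_t)\|w_t\|$. The guarantee of $\mathcal A$ gives

$$\sum_tp(x_t)\langle\tilde g_t,w_t-u\rangle+4H\le5\kappa_0(\|u\|+\gamma)+4k(n-1)\|u\|.$$

Let $c_t=\|g_t-\tilde g_t\|$, so that $c_t\le2$ and $\sum_tc_t\le2k$. For $t\notin L$, averaging the $k$ covering inequalities gives $p(x_t)\|w_t\|\le n\gamma+H/k$. Hence

$$\sum_tp(x_t)\langle g_t-\tilde g_t,w_t-u\rangle\le2H+2k(n\gamma+H/k)+2k\|u\|.$$

Adding the two displays cancels $H$ and proves the claim. ∎

## 5 Robust Learning with an Arbitrary Weight Class

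### 5.1 The Minimax Regret Guarantee

Our second complexity measure describes an adversary who hides a weight function and reveals it gradually.

**Definition 5.1.** Consider a finite probability space with filtration $(\mathcal F_t)_{t=0}^T$. Let $x_t$ be an $\mathcal F_{t-1}$-measurable context, and let $q$ be a random element of $\{\lambda p:\lambda\in[0,1],\ p\in\mathcal P\}$. Put

$$\pi_t=\gamma+\mathbb E_t\,q,\qquad\Delta_t=\pi_t(x_t)-\pi_{t-1}(x_t),\qquad r_t=\frac{\Delta_t}{\pi_{t-1}(x_t)}.$$

The *relative variation* $\mathfrak V_\gamma$ is the supremum of $\mathbb E\sum_{t=1}^T|r_t|$ over all such choices.

For small $\gamma$, doubling a tiny expected weight counts as much as doubling a large one. This reflects the fact that every weighting must remain solvent.

**Theorem 5.2.** For every weight class, every $d,T\ge1$, every $k\ge0$ and every $\gamma\in(0,1)$,

$$\frac1{12}\Big(\mathfrak V_\gamma+\min(T,k\,\mathfrak E_\gamma)\Big)\ \le\ \kappa_\gamma(T,k)\ \le\ 225\Big(\mathfrak V_\gamma+\min(T,k\,\mathfrak E_\gamma)\Big).$$

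The upper bound is proved in Appendix A, and the lower bound follows from Theorem 5.4. Neither complexity depends on $d$. Since $\mathfrak E_{1/2}=1$, corruption costs $O(k)$ on a bounded domain for every class. As $\gamma$ decreases, that cost is multiplied by $\mathfrak E_\gamma$.

Guarantees at different levels combine into one guarantee on all of $\mathbb R^d$.

**Corollary 5.3.** For every $\epsilon>0$, some algorithm satisfies

$$R_T(p,u)\le\epsilon+2\|u\|\,\kappa_{\gamma(u)}(T,k)\quad\text{for all }p\in\mathcal P,\ u\in\mathbb R^d,\qquad\gamma(u)=\frac1{T(2+\|u\|/\epsilon)^3}.$$

Conversely, suppose an algorithm satisfies $R_T(p,u)\le\epsilon+B\|u\|$ for all $p$ and all $\|u\|\le D$, where $B\ge1$ and $D>\epsilon$. Then $B\ge\kappa_{\epsilon/D}(T,k)$.

Zhang & Cutkosky (2025) place weights directly on rounds, which amounts to fixing $x_t=t$. For $k=0$, relative variation also determines the price in that setting, within a factor $O(\sqrt{\ln 2T})$. See Remark A.2.

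### 5.2 Lower Bounds

**Theorem 5.4.** For every weight class,

$$6\,\kappa_\gamma(T,k)\ \ge\ \max\Big\{\mathfrak V_\gamma,\ \ \min(T,k\mathfrak E_\gamma),\ \ \sqrt{T\min(T,\mathfrak E_\gamma)}\Big\}.$$

The proof, in Appendix B, uses one-dimensional linear losses. It invokes (2) only for $u=0$ and for $p=\mathbf 1$. Thus ordinary regret, together with safety under every weighting, already incurs the full price.

### 5.3 Which Classes Admit Parameter-Free Learning

Say that $\mathcal P$ is *covered by $N$ experts* if there are $N$ maps from context histories to $[0,1]$ with the following property. For every $x_{1:T}$ and $p\in\mathcal P$, one of the maps sends $x_{1:t}$ to $p(x_t)$ for all $t$. A finite class is covered by $|\mathcal P|$ experts.

**Theorem 5.5.** If $\mathcal P$ is covered by $N$ experts, then

$$\mathfrak V_\gamma=O\Big(\sqrt{T\,\mathfrak E_\gamma\ln(2NT/\gamma)}\Big).$$

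For a class of 0/1 weights, the *eluder dimension* $e$ is the supremum of lengths of sequences $(x_i,p_i)$ with $p_i(x_i)=1$ and $p_i(x_j)=0$ for all $j<i$. The *Littlestone dimension* is the supremum of depths of context trees in which every 0/1 path is realized by some $p\in\mathcal P$. Following the all-zero path shows that it is at most $e$.

**Corollary 5.6.** Every class of 0/1 weights falls into exactly one of three cases.

1. **Finite eluder dimension.** Then $\kappa_\gamma=\tilde O(e\sqrt T+ek)$, hiding powers of $\ln(2T/\gamma)$. For $\gamma\le(4e)^{-2}$,
$$\kappa_\gamma=\Omega\Big(\min\big\{T,\ \sqrt{eT\ln(1/\gamma)}+ek\ln(1/\gamma)\big\}\Big).$$
2. **Infinite eluder dimension and finite Littlestone dimension.** Then $\kappa_\gamma=\tilde\Theta\big(\min\{T,\sqrt{T/\gamma}+k/\gamma\}\big)$, with constants depending on the class.
3. **Infinite Littlestone dimension.** Then $\kappa_\gamma=\Theta(T)$.

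Learning on a bounded domain is possible in the first two cases. Parameter-free learning is possible only in the first.

The eluder dimension does not determine the rate within the first case. Disjoint groups have price $\tilde\Theta(\sqrt{eT})$ without corruption, by Section 6, but other classes are polynomially harder.

**Proposition 5.7.** For each $m\ge2$ there is a class of 0/1 weights with $e=O(m^2\ln m)$ such that $\mathfrak V_\gamma=\Omega(\sqrt{m^3T})$ whenever $\gamma\le1/m$ and $T\ge m^3$.

The price of this class is $\tilde\Omega(e^{3/4}\sqrt T)$. So $\mathfrak V_\gamma$ cannot be replaced by $\sqrt{T\mathfrak E_\gamma}$ in Theorem 5.2. The results of this subsection are proved in Appendix C.

## 6 Robust Learning with a Barrier

The algorithm behind Theorem 5.2 comes from a minimax argument. We now give an explicit one for classes with geometric structure.

### 6.1 Wealth in a Cone

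We store all the wealths in one vector $Z$, so that the wealth of $p$ is a linear function $\langle\theta_p,Z\rangle$. Keeping $Z$ inside a suitable cone then keeps every weighting solvent.

A cone is *proper* if it is closed, convex, pointed and has nonempty interior. A *$\nu$-normal barrier* on it is a self-concordant barrier $F$ with $F(\tau Z)=F(Z)-\nu\ln\tau$ for all $\tau>0$. We write $C^*$ for the dual cone of $C$.

**Definition 6.1.** A *$\nu$-representation* of $\mathcal P$ consists of a proper cone $C$, a $\nu$-normal barrier $F$ on it, a point $Z^\circ\in\operatorname{int}C$, a number $\Phi>0$, and vectors $\phi(x)\in C$ and $\theta_p\in C^*$. For all $x$ and $p$, we require $p(x)=\langle\theta_p,\phi(x)\rangle$ and

$$\|\phi(x)\|\le\Phi,\qquad\|\theta_p\|\le\frac{\sqrt\nu}{\Phi},\qquad\langle\theta_p,Z^\circ\rangle\le1,\qquad\langle-\nabla F(Z^\circ),\phi(x)\rangle\le\nu.$$

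**Proposition 6.2.** The following classes have $\nu$-representations.

- **(a) Groups.** Any class of $N$ weights, with $\nu=N$.
- **(b) Low rank.** Any class spanning an $n$-dimensional space of functions, with $\nu=O(n)$.
- **(c) Bad sources.** On a finite set of sources, the 0/1 weights that vanish on at most $s\ge1$ sources, with $\nu=O(s)$.

In (c), $\nu$ does not depend on the number of sources. The bad sources may send arbitrary feedback in any number of rounds. On those rounds we can declare $g_t=\tilde g_t$, which uses none of the budget $k$ and leaves the regret on good sources unchanged.

### 6.2 The Algorithm and Regret Guarantee

The barrier replaces the negative logarithm of wealth in coin betting. Its gradient determines how much can be staked in the current context. In case (a), this amount is $W_t=1/\sum_p\big(p(x_t)/Z_p\big)$.

> **Algorithm 2: Betting in a Cone**
>
> **Input:** a level $\gamma$ and a $\nu$-representation. Set $Z_0=\gamma Z^\circ$, $S_0=0$ and $\eta=2\nu/(\Phi^2T)$. In round $t$, with $\phi_t=\phi(x_t)$:
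>
> 1. Set $W_t=1/\langle-\nabla F(Z_{t-1}),\phi_t\rangle$ and $\beta_t=\Pi_{1/2}(-\eta S_{t-1}\phi_t)$.
> 2. Set $z_t=W_t\beta_t$, play $w_t=\Pi_1(z_t)$, and receive $g_t$.
> 3. If $\|z_t\|>1$ and $\langle g_t,w_t\rangle<0$, set $g_t'=g_t-\langle g_t,w_t\rangle w_t$. Otherwise set $g'_t=g_t$.
> 4. Update $Z_t=Z_{t-1}-\langle g'_t,z_t\rangle\phi_t$ and $S_t=S_{t-1}+(g'_t+2\beta_t)\phi_t^\top$.

Learning the betting fraction online is an idea of Cutkosky & Orabona (2018). Step 3 is their constraint reduction, in the form used by Cutkosky (2020).

**Theorem 6.3.** Suppose $\mathcal P$ has a $\nu$-representation, and let $\epsilon>0$. A sum of $O(\ln2T)$ rescaled copies of Algorithm 2, each run inside Algorithm 1 when $k\ge1$, guarantees

$$R_T(p,u)\le\epsilon+O\Big(\|u\|\big(\sqrt{\nu T\Lambda}+\nu k\Lambda\big)\Big),\qquad\Lambda=\ln\big(T(2+\|u\|/\epsilon)\big),$$

for all $p\in\mathcal P$ and $u\in\mathbb R^d$.

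Proposition 6.2 and Theorem 6.3 are proved in Appendix D. For $N$ groups, all updates are in closed form and take $O(N(d+k)\ln2T)$ time per round.

The bound is optimal for each family in Proposition 6.2. A partition into $n$ groups, together with $\mathbf 1$, has rank $n$ and eluder dimension $n$. The class in (c) has eluder dimension $s+1$ when there are more than $s$ sources. In these examples $\nu=O(e)$. Corollaries 5.3 and 5.6 then match Theorem 6.3 up to a universal constant, including the logarithms. This holds at every radius $D\ge\epsilon\max\{T,16e^2\}$ where the bound improves on the trivial $\epsilon+TD$.

Taking $\mathcal P=\{\mathbf 1\}$ recovers the known-Lipschitz guarantee of Zhang & Cutkosky (2025).

## 7 Conclusion

We determined the minimax price of robustness to reweighting and corruption in unconstrained OCO, for every weight class. Relative variation governs the cost of reweighting, and the eluder length $\mathfrak E_\gamma$ governs the cost of each corruption. For structured classes, betting in a cone attains the optimal worst-case rates.

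Our results assume that $T$, $k$ and the Lipschitz bound are known, and the algorithm for a general class is not efficient. The worst-case price among 0/1 classes of eluder dimension $e$ also remains open. For $k=0$ it lies between $e^{3/4}\sqrt T$ and $e\sqrt T$, up to logarithms.

## References

- Abernethy, J., Agarwal, A., Bartlett, P., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- Abernethy, J., Hazan, E., and Rakhlin, A. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
- Acharya, K., Arunachaleswaran, E. R., Kannan, S., Roth, A., and Ziani, J. Oracle efficient algorithms for groupwise regret. arXiv:2310.04652, 2023.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
- Bharti, B., Pal, A., Teneggi, J., and Sulam, J. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.
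- Blum, A. and Lykouris, T. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
- Blum, A. and Mansour, Y. From external to internal regret. *JMLR*, 2007.
- Cutkosky, A. Combining online learning guarantees. *COLT*, 2019.
- Cutkosky, A. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- de la Peña, V., Klass, M., and Lai, T. L. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.
- Foster, D., Rakhlin, A., and Sridharan, K. Adaptive online learning. *NeurIPS*, 2015.
- Grand-Clément, J., Kwon, J., and Orabona, F. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- Jacobsen, A. and Cutkosky, A. Parameter-free mirror descent. *COLT*, 2022.
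- Lee, C.-W., Luo, H., Wei, C.-Y., and Zhang, M. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- Li, G., Kamath, P., Foster, D., and Srebro, N. Understanding the eluder dimension. *NeurIPS*, 2022.
- McMahan, H. B. and Orabona, F. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.
- Mertens, J.-F. and Zamir, S. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 1977.
- Nagamochi, H. and Ibaraki, T. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 1992.
- Nesterov, Y. and Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.
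- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- Zhang, J. and Cutkosky, A. Unconstrained robust online convex optimization. *ICML*, 2025. arXiv:2506.12781.

## A Upper Bounds for an Arbitrary Class

We first show that relative variation controls vector-valued noise in every dimension.

**Lemma A.1.** On a finite filtered probability space, let $x_t$ be predictable and let $g_t$ be adapted with $\|g_t\|\le1$. Then

$$\mathbb E\sup_{p\in\mathcal P}\Big\|\sum_tp(x_t)(g_t-\mathbb E_{t-1}g_t)\Big\|\le43\,\mathfrak V_\gamma.$$

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. A *tree* is a sequence whose $t$-th term is a function of $\varepsilon_{1:t-1}$.

*Step 1: unit coefficients.* For a context tree and any $q$ as in Definition 5.1,

$$\mathbb E\sum_t\varepsilon_tq(x_t)=\mathbb E\sum_t\varepsilon_t\Delta_t\le2\mathfrak V_\gamma,$$

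because $\pi_{t-1}\le2$. The same holds for $-\varepsilon_t$. Choosing $q\in\mathcal P\cup\{0\}$ to nearly maximize each of the two sums gives

$$\mathbb E\sup_p\Big|\sum_t\varepsilon_tp(x_t)\Big|\le4\mathfrak V_\gamma.\tag{4}$$

*Step 2: arbitrary coefficients.* We claim that every real-valued tree $(a_t)$ satisfies

$$\mathbb E\sup_p\Big|\sum_t\varepsilon_ta_tp(x_t)\Big|\le4\sqrt2\,\mathfrak V_\gamma\Big(2+\frac1T\,\mathbb E\sum_ta_t^2\Big).\tag{5}$$

Generate $\varepsilon_t$ as follows. Draw $\lfloor a_t^2\rfloor+1$ fresh signs with sum $S_t$. Let $s_t\ge|a_t|/\sqrt2$ be the mean of $|S_t|$ given the past. With probability $|a_t|/(\sqrt2s_t)$, set $\varepsilon_t=\operatorname{sign}(a_tS_t)$, breaking ties uniformly. Otherwise use a fair coin.

The $\varepsilon_t$ are independent and uniform, and $\mathbb E[S_t\mid\varepsilon_{1:T}]=\varepsilon_ta_t/\sqrt2$. By Jensen's inequality, the left side of (5) is at most $\sqrt2\,\mathbb E\sup_p|\sum_tS_tp(x_t)|$.

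This last sum consists of $M\le T+\sum_ta_t^2$ fresh signs. Given the auxiliary randomness, their contexts are predictable and $M$ is a stopping time. Pad the sum with fresh signs to a multiple of $T$, which cannot decrease the expectation. Then split it into blocks of length $T$. Whether a block occurs is known before it starts, so (4) bounds the total by $4\mathfrak V_\gamma\,\mathbb E\lceil M/T\rceil$. This proves (5).

*Step 3: vectors.* Sequential symmetrization (Rakhlin et al., 2015) states that, for an adapted process $(Y_t)$ and a bounded function class,

$$\mathbb E\sup_f\sum_t\big(f(Y_t)-\mathbb E_{t-1}f(Y_t)\big)\le2\sup_{\text{trees }y}\mathbb E\sup_f\sum_t\varepsilon_tf(y_t).$$

Apply it to $f(x,g)=p(x)\langle v,g\rangle$ with $\|v\|\le1$. It remains to bound $2\,\mathbb E\sup_p\|\sum_t\varepsilon_tp(x_t)z_t\|$ for trees with $\|z_t\|\le1$.

For a standard Gaussian vector $\zeta$, every $y$ satisfies $\|y\|\le1.26\,\mathbb E|\langle\zeta,y\rangle|$. Apply (5) with $a_t=\langle\zeta,z_t\rangle$ and average over $\zeta$, using $\mathbb Ea_t^2\le1$. The result is at most $2\cdot1.26\cdot4\sqrt2\cdot3\,\mathfrak V_\gamma\le43\mathfrak V_\gamma$. ∎

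**Proof of the upper bound in Theorem 5.2.** First let $k=0$. We show that some algorithm playing in the unit ball has price $45\mathfrak V_\gamma$.

Such algorithms form a product of balls indexed by histories, which is compact and convex. For each scenario $(x_{1:T},g_{1:T},p,u)$ with $\|u\|\le1$, the payoff $R_T(p,u)/(\|u\|+\gamma)$ is continuous and affine in the algorithm. By compactness, it suffices to treat finitely many scenarios. By the minimax theorem, it then suffices to bound the expected payoff for a known distribution on them.

Let $\mathcal F_t$ be generated by $g_{1:t}$ and the contexts up to round $t+1$. Define

$$q=\frac{\gamma p}{\|u\|+\gamma},\qquad v=\frac u{\|u\|+\gamma},$$

$$\bar q_t=\mathbb E_{t-1}q(x_t),\qquad\mu_t=\mathbb E_{t-1}g_t,\qquad m_t=\mathbb E_{t-1}[q(x_t)g_t].$$

Play $w_t=-m_t/\|m_t\|$, or $0$ if $m_t=0$. The expected payoff equals

$$-\frac1\gamma\mathbb E\sum_t\|m_t\|-\mathbb E\sum_tp(x_t)\langle g_t,v\rangle.$$

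By Lemma A.1, this is at most

$$43\mathfrak V_\gamma+\mathbb E\sum_t\Big(p(x_t)\|v\|\|\mu_t\|-\frac{\|m_t\|}\gamma\Big).\tag{6}$$

Since $m_t-\bar q_t\mu_t=\mathbb E_{t-1}[\Delta_tg_t]$, we have $\bar q_t\|\mu_t\|\le\|m_t\|+\mathbb E_{t-1}|\Delta_t|$. Also $p(x_t)\|v\|\le\min(1,q(x_t)/\gamma)$. Therefore

$$\mathbb E_{t-1}\big[p(x_t)\|v\|\big]\,\|\mu_t\|\le\frac{\bar q_t\|\mu_t\|}{\max(\bar q_t,\gamma)}\le\frac{\|m_t\|}\gamma+2\,\mathbb E_{t-1}|r_t|.$$

So (6) is at most $45\mathfrak V_\gamma$.

For $k\ge1$, apply Lemma 4.2 with $n=\mathfrak E_\gamma+1$. This gives price $225\mathfrak V_\gamma+8k\mathfrak E_\gamma$. Together with $\kappa_\gamma\le T$, it proves the bound. ∎

**Remark A.2.** Suppose the contexts are fixed as $x_t=t$, both in the game and in Definition 5.1, and let $k=0$. Symmetrization preserves these contexts, so only Step 2 above fails.

Replace that step by truncating $a_t=\langle\zeta,z_t\rangle$ at $B=\sqrt{2\ln2T}$. The argument of Step 1 bounds the truncated part by $4B\mathfrak V_\gamma$. The remainder is at most $T\exp(-B^2/2)\le1$. Revealing a uniform $q\in\{0,\mathbf 1\}$ shows that $\mathfrak V_\gamma\ge1/3$. The first lower bound in Appendix B is unaffected, so

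$$\mathfrak V_\gamma/6\le\kappa_\gamma\le O(\sqrt{\ln2T})\,\mathfrak V_\gamma.$$

**Proof of Corollary 5.3.** We add iterates, following Cutkosky (2019). Suppose price $K(\gamma)$ is achievable at each level $\gamma$, where $K$ is nonincreasing. For $j\ge1$, put

$$\rho_j=2^{2^{j-1}},\qquad D_j=\epsilon\rho_j^2,\qquad\gamma_j=\frac1{T\rho_j^3}.$$

Copy $j$ runs the algorithm for level $\gamma_j$, scaled by $D_j$. If $K(\gamma_j)>T$, it plays $0$ instead. In both cases its regret is at most $\epsilon/\rho_j+K(\gamma_j)\|u\|$ for $\|u\|\le D_j$.

Play the sum of the copies. To check convergence, regard the past feedback as uncorrupted. Continue it with a unit gradient along the iterate $w_t^j$ of copy $j$, and then with zeros. The guarantee at $(\mathbf 1,0)$ gives $\|w_t^j\|\le\epsilon/\rho_j+\sum_{s<t}\|w_s^j\|$. Hence $\|w_t^j\|\le2^{t-1}\epsilon/\rho_j$, which is summable in $j$.

Given $u$, take the least $j$ with $D_j\ge\|u\|$. Then $\rho_j\le2+\|u\|/\epsilon$, so $\gamma_j\ge\gamma(u)$. Compare copy $j$ with $u$ and every other copy with $0$. Since $\sum_j1/\rho_j\le1$,

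$$R_T(p,u)\le\epsilon+\|u\|\,K(\gamma(u)).\tag{7}$$

Taking $K(\gamma)=2\kappa_\gamma$ proves the first claim. For the converse, divide the iterates by $D$. This gives regret at most $\epsilon/D+B\|u\|\le B(\|u\|+\epsilon/D)$ on the unit ball. ∎

## B Proof of the Lower Bounds

We prove Theorem 5.4. All gradients are multiples of one unit vector, so we may assume $d=1$. Fix an algorithm of price $\kappa$. It satisfies $R_T(p,0)\le\kappa\gamma$ and $R_T(\mathbf 1,1)\le2\kappa$.

**Relative variation.** Take any process from Definition 5.1, and note that $1+r_t>0$ and $\mathbb E_{t-1}r_t=0$. Let $\sigma_t$ be the indicator of $r_t>0$. Use the uncorrupted gradients

$$g_t=\sigma_t-\mathbb E_{t-1}[(1+r_t)\sigma_t]\in[-1,1].$$

They satisfy $\mathbb E_{t-1}[\pi_t(x_t)g_t]=0$ and $\mathbb E_{t-1}g_t=-\frac12\mathbb E_{t-1}|r_t|$.

The iterate $w_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E[(\gamma+q(x_t))g_tw_t]=0$. Writing $q=\lambda p$, we obtain

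$$3\gamma\kappa\ge\mathbb E\big[\gamma R_T(\mathbf 1,1)+\lambda R_T(p,0)\big]=-\gamma\,\mathbb E\sum_tg_t=\frac\gamma2\,\mathbb E\sum_t|r_t|.$$

Hence $6\kappa\ge\mathfrak V_\gamma$.

**A common step.** Let $n=\min(T,\mathfrak E_\gamma)$, and fix a $\gamma$-eluder sequence of length $n$. Suppose real numbers $y_i$ satisfy

$$p_i(x_i)y_i\le\kappa\gamma+\sum_{j<i}p_i(x_j)y_j\qquad(i\le n).\tag{8}$$

Induction using (3) gives $y_i\le a_i\kappa/n$, and therefore $\sum_iy_i\le\kappa$.

Both remaining constructions use $n$ blocks of $m$ rounds, with context $x_i$ in block $i$. Unused rounds have zero gradient.

**Corruption.** Let $k\ge1$ and $m=\min(k,\lfloor T/n\rfloor)$. Send feedback $-1$ in every block, and let $y_i$ be the sum of the iterates in block $i$.

For each $i$, the feedback up to the end of block $i$ is consistent with another scenario. There the true gradients are $-1$ before block $i$ and $+1$ in block $i$, and all later gradients and feedback are zero. This scenario satisfies (1), and in it $R_T(p_i,0)\le\kappa\gamma$ is exactly (8).

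In the uncorrupted scenario, therefore, $2\kappa\ge nm-\sum_iy_i\ge nm-\kappa$. Since $nm\ge\frac12\min(T,k\mathfrak E_\gamma)$, the second bound follows.

**No corruption.** Let $m=\lfloor T/n\rfloor$. In each block, draw uniform signs and negate all of them if their sum is positive. Use the result as gradients. The law of a block has density at most $2$ with respect to uniform signs.

Let $Y_i$ be the sum of $-g_tw_t$ over block $i$, and put $B_i=\kappa\gamma+\sum_{j<i}p_i(x_j)Y_j$. The guarantee at the origin gives $p_i(x_i)Y_i+B_i\ge0$ for every sign pattern in block $i$, since the pattern could be followed by zeros.

Given the earlier blocks, this nonnegative variable has mean $B_i$ under uniform signs. Under our law its mean is therefore at most $2B_i$. Thus $y_i=\mathbb EY_i$ satisfies (8), and

$$2\kappa\ge\mathbb ER_T(\mathbf 1,1)\ge n\sqrt{m/2}-\kappa\ge\tfrac12\sqrt{nT}-\kappa.$$

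This proves the third bound. ∎

## C Eluder Dimension and Relative Variation

**Proof of Theorem 5.5.** Take a process from Definition 5.1, with $\sigma_t$ as in Appendix B. Set

$$\xi_t=\sigma_t-\mathbb E_{t-1}\sigma_t,\qquad f_t=\frac{q(x_t)}{\pi_{t-1}(x_t)}\in[0,1/\gamma].$$

Then $\mathbb E_{t-1}f_t\le1$ and $\mathbb E[f_t\xi_t]=\frac12\mathbb E|r_t|$.

We first bound $\mathbb E\max_tf_t$. Fill a single ledger $L$ as in Algorithm 1, with $n=\mathfrak E_\gamma+1$ and with stakes $\gamma/\pi_{t-1}(x_t)$ in place of $\|w_t\|$. Membership in $L$ is predictable and $|L|\le\mathfrak E_\gamma$. Every round is either in $L$ or covered by it, so $f_t\le n+\sum_{s\in L}f_s$. Hence

$$\mathbb E\max_tf_t\le n+\mathbb E|L|\le3\mathfrak E_\gamma.$$

Next, fix an expert with predictions $h_t$. Put

$$S=\sum_t\frac{h_t\xi_t}{\pi_{t-1}(x_t)},\qquad V=\sum_t\frac{h_t^2}{\pi_{t-1}(x_t)^2}\le\frac T{\gamma^2}.$$

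Hoeffding's lemma gives $\mathbb E\exp(\alpha S-\alpha^2V/2)\le1$ for every real $\alpha$. Averaging over a standard Gaussian $\alpha$, as in de la Peña et al. (2004), yields

$$\mathbb E\Big[(1+V)^{-1/2}\exp\Big(\frac{S^2}{2(1+V)}\Big)\Big]\le1.$$

Let $\Gamma=2\ln(NT/\gamma)+\ln(1+T/\gamma^2)$. By Markov's inequality and a union bound, all experts satisfy $S^2\le\Gamma(1+V)$ with probability at least $1-\gamma/T$. This inequality survives multiplying the predictions by any $\lambda\in[0,1]$, so it applies to $q$.

The exceptional event contributes at most $1$ to $\mathbb E\sum_tf_t\xi_t$. By Cauchy–Schwarz,

$$\tfrac12\mathbb E\sum_t|r_t|\le1+\sqrt\Gamma\Big(1+\mathbb E\sqrt{\max_tf_t\cdot\textstyle\sum_tf_t}\Big)\le1+\sqrt\Gamma\big(1+\sqrt{3\mathfrak E_\gamma T}\big).\qquad∎$$

**Proof of Corollary 5.6.** A 0/1 class of Littlestone dimension $\ell$ is covered by $(T+1)^\ell$ experts (Ben-David et al., 2009). By Theorems 5.2, 5.4 and 5.5, the first two cases reduce to estimating $\mathfrak E_\gamma$.

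*Case 1.* The stakes in a $\gamma$-eluder sequence lie in $(\gamma,1]$. Group its indices according to the interval $(2^{-l-1},2^{-l}]$ containing the stake.

Within one group, (3) forces $p_i(x_i)=1$ and allows $p_i(x_j)=1$ for at most one earlier $j$. Joining each $i$ to that $j$ gives a forest. An independent set of this forest has size at most $e$, so the group has size at most $2e$. Hence $\mathfrak E_\gamma\le2e\lceil\log_2(1/\gamma)\rceil$.

Conversely, let $\gamma\le(4e)^{-2}$ and

$$J=\Big\lfloor\tfrac12\log_2\tfrac1{e\gamma}\Big\rfloor\ge\tfrac14\log_2\tfrac1\gamma.$$

Take a sequence realizing $e$. Repeat each pair $J$ times consecutively, with stakes $2^{1-J},2^{2-J},\dots,1$. Condition (3) becomes $2^{1-J}>eJ\gamma$. This holds because $J2^J\le4^J\le1/(e\gamma)$. So $\mathfrak E_\gamma\ge eJ$.

*Case 2.* Unit stakes give $\mathfrak E_\gamma=\lceil1/\gamma\rceil-1=\Theta(1/\gamma)$.

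*Case 3.* Reveal a uniformly random path of a depth-$T$ tree in which every path is realized, and let $q$ realize that path. Then $|r_t|=1/(1+2\gamma)\ge1/3$ in every round. So $\mathfrak V_\gamma\ge T/3$. ∎

**Proof of Proposition 5.7.** Write $[m]=\{1,\dots,m\}$. Contexts are pairs $x=(a,i)$, where $a$ is a word over $[m]$ of length $|a|\in[m]$ and $i\in[m]$. The *parent* of $a$ is $a$ without its last letter.

For every context $x$ and every $b\in[m]^m$, draw an independent Bernoulli variable $\omega_{b,x}$ with mean $1/m$. The class consists of $\mathbf 1$ and the following weights, indexed by $b\in[m]^m$ and $\sigma\in\{0,1\}^{m\times m}$:

$$p_{b,\sigma}(a,i)=\begin{cases}\sigma_{|a|,i}&\text{if $a$ is a prefix of $b$},\\ \omega_{b,(a,i)}&\text{if the parent of $a$ is a prefix of $b$, but $a$ is not},\\ 1&\text{otherwise}.\end{cases}$$

In the first case, we say that $b$ *owns* the context.

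*Eluder dimension.* Let $n=7m(m+1)\lceil\ln m\rceil$. Suppose a sequence $(x_l,p_l)$ as in the definition of $e$ has length greater than $2n+m^2$. Its contexts are distinct, and only its first weight can be $\mathbf 1$.

Let $b^*$ be the word of its last weight. All earlier contexts have a parent that is a prefix of $b^*$, and there are $m^3$ such contexts. At most $m^2$ of them are owned by $b^*$. Keep $2n$ of the earlier pairs whose contexts $b^*$ does not own.

Any word $b$ owns at most $m$ kept contexts. If $p_{b,\sigma}(x)=1$ at a context that $b$ does not own, then this holds for every $\sigma$, and $b$ cannot appear in a later pair. So each word appears in at most $m+1$ kept pairs.

The last $n$ kept pairs therefore contain at least $n/(m+1)$ distinct words. Each has $\omega_{b,x}=0$ at all of the first $n$ kept contexts that it does not own. For a fixed choice of $b^*$, these $n$ contexts and $n/(m+1)$ words, that event has probability at most

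$$\exp\Big(-\frac{n(n-m)}{m(m+1)}\Big)\le m^{-6n}.$$

There are at most $m^m\,m^{3n}\,m^n\le m^{5n}$ choices. So $e\le2n+m^2$ with probability greater than $1/2$.

*Relative variation.* Draw $b$ uniformly and run $m$ stages. In stage $j$, the prefix $b_{1:j-1}$ is public. Present each of the $m^2$ contexts with that parent $\lfloor T/m^3\rfloor$ times, revealing a fresh sign $\varepsilon_t$ in each round. Reveal $b_j$ together with the last sign of the stage.

Let $\sigma_{j,i}$ indicate that the signs at context $(b_{1:j},i)$ have positive sum. Take $q=p_{b,\sigma}$.

Condition on the public prefix, and fix a context $x$ of the stage, with sign sum $S$. The hidden word owns $x$ with probability $1/m$. Summing over the rounds that present $x$,

$$\mathbb E\sum_t|\Delta_t|\ge\mathbb E\sum_t\varepsilon_tq(x)=\frac{\mathbb E\max(S,0)}m=\Omega\Big(\frac1m\sqrt{T/m^3}\Big).$$

In these rounds $\pi_{t-1}(x)\le2/m+\bar\omega(x)$, where $\bar\omega(x)$ averages $\omega_{b',x}$ over words $b'$ extending the parent.

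Let $A$ be the mean of $\bar\omega(x)$ over the draw of $b$ and the $m^3$ presented contexts. Over the draw of $\omega$, its expectation is $1/m$. So $A\le2/m$ with probability at least $1/2$, and some $\omega$ satisfies both this bound and the bound on $e$. For that $\omega$, Jensen's inequality gives

$$\mathfrak V_\gamma=\Omega\bigg(\frac{m^3\cdot m^{-1}\sqrt{T/m^3}}{2/m+A}\bigg)=\Omega\big(\sqrt{m^3T}\big).\qquad∎$$

## D Analysis of Betting in a Cone

We use the following facts from Nesterov & Nemirovskii (1994, Chapter 2 and Proposition 5.1.4). Here $F$ is a $\nu$-normal barrier on a proper cone $C$, and $\|h\|_Z^2=h^\top\nabla^2F(Z)h$.

- **(B1)** If $\|h\|_Z\le1/2$, then $Z+h\in\operatorname{int}C$ and $F(Z+h)\le F(Z)+\langle\nabla F(Z),h\rangle+\|h\|_Z^2$.
- **(B2)** If $h\in C\setminus\{0\}$, then $0<\|h\|_Z\le\langle-\nabla F(Z),h\rangle$. Also $\langle-\nabla F(Z),Z\rangle=\nu\ge1$.
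- **(B3)** The conjugate $F_*(\theta)=\sup_Z\{-\langle\theta,Z\rangle-F(Z)\}$ is a $\nu$-normal barrier on $C^*$. The maps $-\nabla F$ and $-\nabla F_*$ are mutually inverse.
- **(B4)** Every proper cone in $\mathbb R^n$ has an $O(n)$-normal barrier.
- **(B5)** If $f$ is a self-concordant barrier with parameter $\vartheta$ for a convex body $\Omega$, then $400\big(f(y/\lambda)-2\vartheta\ln\lambda\big)$ is an $800\vartheta$-normal barrier on the cone generated by $\{1\}\times\Omega$.

**Lemma D.1.** Without corruption, Algorithm 2 satisfies, for all $p\in\mathcal P$ and $\|u\|\le1$,

$$R_T(p,u)\le\gamma+\|u\|\sqrt{5\nu T\Lambda_\gamma},\qquad\Lambda_\gamma=4+\ln(1+T/\gamma).$$

*Proof.* **Projection.** Step 3 ensures

$$\|g'_t\|\le1,\qquad-\langle g'_t,z_t\rangle\le1,\qquad\langle g_t,w_t-u\rangle\le\langle g'_t,z_t-u\rangle.\tag{9}$$

These are immediate when $g'_t=g_t$. Otherwise $\|w_t\|=1$ and $g_t'$ is the component of $g_t$ orthogonal to $z_t$. The last inequality then reduces to $\langle g_t,w_t\rangle(1-\langle w_t,u\rangle)\le0$, which holds.

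**Barrier.** Since $\mathbf 1\in\mathcal P$, we have $\phi_t\ne0$. By (B2), the increment $Z_t-Z_{t-1}=-\langle g'_t,\beta_t\rangle W_t\phi_t$ has local norm at most $\|\beta_t\|\le1/2$. By (B1), $Z_t\in\operatorname{int}C$ and

$$F(Z_t)-F(Z_{t-1})\le\langle g'_t,\beta_t\rangle+\|\beta_t\|^2.$$

Put $\theta^\circ=-\nabla F(Z^\circ)/\nu$ and $\tau=\langle\theta^\circ,Z_T\rangle>0$. We have $\langle\theta^\circ,Z^\circ\rangle=1$ and $0\le\langle\theta^\circ,\phi_t\rangle\le1$. So (9) gives $\tau\le\gamma+T$.

Since $\langle\nabla F(Z^\circ),Z_T/\tau-Z^\circ\rangle=0$, convexity gives $F(Z_T/\tau)\ge F(Z^\circ)$. Logarithmic homogeneity turns this into $F(Z_0)-F(Z_T)\le\nu\ln(\tau/\gamma)$. Therefore

$$-\sum_t\big(\langle g'_t,\beta_t\rangle+\|\beta_t\|^2\big)\le\nu\ln(1+T/\gamma).\tag{10}$$

**Betting fractions.** Let $h_t=g'_t+2\beta_t$ and $y_t=-\eta S_{t-1}\phi_t$. If $y_t\ne\beta_t$, then $\|\beta_t\|=1/2$, so $\langle h_t,\beta_t\rangle\ge0$, and $y_t$ is a larger multiple of $\beta_t$. Thus $\langle h_t,\beta_t\rangle\le\langle h_t,y_t\rangle$ in every round.

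Expanding the Frobenius norm of $S_T$ and using $\|h_t\|\le2$ gives

$$\frac\eta2\|S_T\|_{\mathrm F}^2\le-\sum_t\langle h_t,y_t\rangle+2\eta\Phi^2T\le-\sum_t\big(\langle g'_t,\beta_t\rangle+2\|\beta_t\|^2\big)+4\nu.$$

Together with (10), this yields

$$\frac\nu{\Phi^2T}\|S_T\|_{\mathrm F}^2+\sum_t\|\beta_t\|^2\le\nu\Lambda_\gamma.$$

We have $\sum_tp(x_t)g'_t=S_T\theta_p-2\sum_tp(x_t)\beta_t$. By Cauchy–Schwarz,

$$\Big\|\sum_tp(x_t)g'_t\Big\|\le\frac{\sqrt\nu}\Phi\|S_T\|_{\mathrm F}+2\sqrt{T\sum_t\|\beta_t\|^2}\le\sqrt{5\nu T\Lambda_\gamma}.$$

Finally, $\sum_tp(x_t)\langle g'_t,z_t\rangle=\langle\theta_p,Z_0-Z_T\rangle\le\gamma$, because $Z_T\in C$ and $\theta_p\in C^*$. Summing the last inequality of (9) with weights $p(x_t)$ completes the proof. ∎

**Proof of Theorem 6.3.** By Lemma D.1, Algorithm 2 has price $\sqrt{5\nu T\Lambda_\gamma}$ without corruption. The third bound of Theorem 5.4 then implies

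$$\min(T,\mathfrak E_\gamma)\le180\nu\Lambda_\gamma.$$

For $k\ge1$, apply Lemma 4.2 with $n=\lfloor180\nu\Lambda_\gamma\rfloor+1$. For every $k\ge0$ we obtain the price

$$K(\gamma)=5\sqrt{5\nu T\Lambda_\gamma}+724\,\nu k\Lambda_\gamma.$$

Now use (7), noting that $\Lambda_{\gamma(u)}=O(\Lambda)$. Since $\Lambda_{\gamma_j}\ge2^{j-1}$, only $O(\ln2T)$ copies have $K(\gamma_j)\le T$. All other copies play $0$. ∎

**Proof of Proposition 6.2.** *(a)* Take $C=\mathbb R^N_+$, $F(Z)=-\sum_p\ln Z_p$ and $\phi(x)=(p(x))_{p\in\mathcal P}$. Let the $\theta_p$ be the coordinate vectors, $Z^\circ=(1,\dots,1)$ and $\Phi=\sqrt N$. All conditions hold with $\nu=N$.

For (b) and (c), we specify $C^*$, a $\nu$-normal barrier $F_*$ on it, and an interior point $\theta^\circ$ with $\langle\theta^\circ,\phi(x)\rangle=1$ for all $x$. We let $F$ be the conjugate barrier and set $Z^\circ=-\nabla F_*(\theta^\circ)/\nu$. By (B2) and (B3),

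$$\langle\theta^\circ,Z^\circ\rangle=1,\qquad-\nabla F(Z^\circ)=\nu\theta^\circ.$$

It remains to check the norm bounds and that $\langle\theta_p,Z^\circ\rangle\le1$.

*(b)* Let $V$ be the span of $\mathcal P$, and let $C^*$ be its cone of nonnegative functions. This cone is proper, with interior point $\theta^\circ=\mathbf 1$. Take $\theta_p=p$, and let $\phi(x)$ be evaluation at $x$.

By John's theorem, $V$ has a Euclidean norm with $\|f\|_\infty\le\|f\|\le\sqrt n\|f\|_\infty$. In this norm, $\|\phi(x)\|\le1$ and $\|\theta_p\|\le\sqrt n$. Take $F_*$ from (B4), scaled up if necessary so that $\nu\ge n$. Since $\mathbf 1-p\in C^*$, we have $\langle\theta_p,Z^\circ\rangle\le\langle\theta^\circ,Z^\circ\rangle=1$.

*(c)* Let $\Omega=\{y\in\mathbb R^{\mathcal X}:\ \|y\|^2\le s,\ y_x\le1\text{ for all }x\}$. Define $f=f_1+f_2$, where

$$f_1(y)=-\sum_x\big(\ln(1-y_x)+y_x\big),\qquad f_2(y)=-\ln(s-\|y\|^2).$$

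Both functions are self-concordant, and $f_2$ is a barrier with parameter $1$ for the ball. In the interior of $\Omega$, Cauchy–Schwarz gives

$$\langle\nabla f_1(y),h\rangle^2=\Big(\sum_x\frac{y_xh_x}{1-y_x}\Big)^2\le\|y\|^2\sum_x\frac{h_x^2}{(1-y_x)^2}\le s\,h^\top\nabla^2f_1(y)h.$$

So $f$ is a self-concordant barrier for $\Omega$ with parameter $s+1$.

Let $C^*$ and $F_*$ be given by (B5), with $\nu=800(s+1)$, and take $\theta^\circ=(1,0)$. Write $\chi_B$ for the indicator vector of a set $B$. Put $\phi(x)=(1,-\chi_{\{x\}})$, which lies in $C$ because $y_x\le1$ on $\Omega$. For the weight vanishing exactly on $B$, put $\theta_p=(1,\chi_B)\in C^*$.

The norm bounds hold with $\Phi=\sqrt2$, since $\|\theta_p\|^2\le s+1$. Finally, $\nabla f(0)=0$ gives $Z^\circ=(1,0)$, so $\langle\theta_p,Z^\circ\rangle=1$. ∎
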